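# A Short Proof of Kantorovich's Theorem in Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira and Svaiter proved Kantorovich's theorem on Newton's method for vector fields with Lipschitz covariant derivative on a complete, finite dimensional Riemannian manifold. Most of their proof concerns the uniqueness of the singularity. We give a short, self-contained proof of the whole theorem, with the same hypotheses, radii and error bound, including the critical case $\ell=1/2$. Uniqueness follows from one Taylor estimate along a geodesic path with a single corner.

## 1. INTRODUCTION

Kantorovich's theorem uses data at the starting point of Newton's method, together with a Lipschitz constant for the derivative, to show that an equation has a solution, that the method converges to it, and that an explicit ball contains no other solution. In Banach spaces the theorem is classical [7] and has short proofs [6, 9].

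On a Riemannian manifold $M$, the corresponding problem is to find a *singularity* of a vector field $X$, that is, a point where $X$ vanishes. With $\mathscr{D}X$ denoting the covariant derivative, the method reads as follows.

**Algorithm 1.1** (Newton's Method). Given $p_0\in M$, compute for $k=0,1,\dots$

$$v_k=-\mathscr{D}X(p_k)^{-1}X(p_k),\qquad p_{k+1}=\exp_{p_k}(v_k). \tag{1.1}$$

Ferreira and Svaiter [5] proved Kantorovich's theorem for this algorithm with no assumption on curvature or injectivity radius. Their method rests on a family of regions whose union is invariant under the iteration. Alvarez, Bolte and Munier [1], Li and Wang [8], and Bittencourt and Ferreira [3] carried the method over to more general majorant conditions; see the account in [3, Section 1]. Argyros [2] refined the majorizing sequences.

The difficult assertion is uniqueness. In a Banach space, Taylor's formula shows by induction that the iterates approach every zero in the Kantorovich ball (see, for example, [6, Corollary 10]). On a manifold, the same computation shows only that $v_k$ is close to a vector whose exponential is the given singularity. This is not enough, because the exponential map can expand distances. In [5, Lemmas 3.7, 3.8, Corollary 3.9, Lemma 3.10] the obstacle is overcome by proving the Kantorovich estimates at every intermediate point of a Newton step, restarting the method from such points, and treating interior and boundary singularities separately.

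Our purpose is to recover the plain induction of the Banach case. We follow the Newton geodesic from $p_k$ up to a suitable point, turn there towards the singularity, and expand $X$ *about $p_k$* along the whole broken path. Nothing has to be known about Newton's method at the turning point, and one short lemma (Lemma 3.4) replaces the four results just cited.

Several ingredients are borrowed. The convergence proof is the classical majorant argument [7, 9]. The ideas of tracking the distance to a singularity continuously along a Newton step, and of using the equality case of the triangle inequality, come from [5, Lemmas 3.8 and 3.10]. Broken geodesics already occur in the Lipschitz-type hypotheses of [1, 3, 8]. Our contribution is the way these ingredients are combined in Lemma 3.4.

Section 2 fixes notation and proves the Taylor estimate. Section 3 contains the theorem and its proof. Section 4 compares the proof with earlier work.

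## 2. BASIC DEFINITIONS AND AUXILIARY RESULTS

Throughout, $M$ is a connected, complete, finite dimensional Riemannian manifold with distance $d$ and Levi-Civita connection $\nabla$. Open and closed metric balls are written $B(p,r)$ and $B[p,r]$. Linear maps carry the operator norm, and $\mathscr{D}X(p)v=\nabla_vX$.

We use the following standard facts [4, Chapters 2, 3 and 7]. Parallel transport is a linear isometry, and it turns covariant differentiation along a curve into ordinary differentiation. The velocity of a geodesic is parallel. By the Hopf–Rinow theorem, $(M,d)$ is complete, $\exp_p$ is defined on all of $T_pM$, and any two points are joined by a minimizing geodesic.

Let $\Omega\subseteq M$ be open, and let $X$ be a vector field that is continuous on $\bar\Omega$ and $C^1$ on $\Omega$. The Lipschitz condition is that of [5].

**Definition 2.1.** For $L>0$, we write $\mathscr{D}X\in\mathrm{Lip}_L(\Omega)$ if

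$$\|P\,\mathscr{D}X(q)\,P^{-1}-\mathscr{D}X(p)\|\le LT$$

for every geodesic segment in $\Omega$ from $p$ to $q$, where $T$ is its length and $P:T_qM\to T_pM$ is parallel transport along it.

**Definition 2.2.** A *broken geodesic* is a continuous curve $c:[0,T]\to M$ made of finitely many geodesic segments and parametrized by arc length. Let $P_t:T_{c(t)}M\to T_{c(0)}M$ be parallel transport back along $c$. The *displacement* of $c$ is

$$h(c)=\int_0^TP_t\,c'(t)\,dt\in T_{c(0)}M.$$

This vector is the endpoint of the classical Cartan development of $c$. The integrand is constant on each segment. Hence a segment that starts at $q=c(t)$ and traces $\exp_q(\lambda w)$, $0\le\lambda\le1$, contributes $P_tw$ to $h(c)$.

**Lemma 2.3.** *Let $\mathscr{D}X\in\mathrm{Lip}_L(\Omega)$, and let $c:[0,T]\to M$ be a broken geodesic from $p\in\Omega$ to $z$ with $c([0,T))\subseteq\Omega$. Then*

$$\|P_TX(z)-X(p)-\mathscr{D}X(p)\,h(c)\|\le \frac L2T^2. \tag{2.1}$$

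*In particular, if $X(z)=0$, $\mathscr{D}X(p)$ is invertible and $v=-\mathscr{D}X(p)^{-1}X(p)$, then*

$$\|h(c)-v\|\le\|\mathscr{D}X(p)^{-1}\|\,\frac L2T^2. \tag{2.2}$$

*Proof.* We may assume $T>0$. For $t<T$ put $A(t)=P_t\,\mathscr{D}X(c(t))\,P_t^{-1}$. By Definition 2.1, $A$ is $L$-Lipschitz on each segment, so $\|A(t)-A(0)\|\le Lt$. The function $P_tX(c(t))$ is continuous on $[0,T]$, and inside each segment its derivative is $A(t)P_tc'(t)$. Therefore

$$P_TX(z)-X(p)-\mathscr{D}X(p)\,h(c)=\int_0^T\big(A(t)-A(0)\big)P_tc'(t)\,dt.$$

The integrand has norm at most $Lt$, which gives (2.1). Under the additional assumptions the left side equals $\mathscr{D}X(p)(v-h(c))$, which gives (2.2). ∎

## 3. KANTOROVICH'S THEOREM IN RIEMANNIAN MANIFOLDS

The result to be proved is [5, Theorem 3.2].

**Theorem 3.1** (Ferreira and Svaiter). *Let $\Omega$ be an open subset of a connected, complete, finite dimensional Riemannian manifold. Let $X$ be a vector field, continuous on $\bar\Omega$ and $C^1$ on $\Omega$, with $\mathscr{D}X\in\mathrm{Lip}_L(\Omega)$. Assume that $\mathscr{D}X(p_0)$ is invertible at some $p_0\in\Omega$, and that $a>0$ and $b\ge0$ satisfy*

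$$\|\mathscr{D}X(p_0)^{-1}\|\le a,\qquad\|\mathscr{D}X(p_0)^{-1}X(p_0)\|\le b,\qquad\ell:=abL\le\tfrac12 .$$

*Put*

$$t_*=\frac{1-\sqrt{1-2\ell}}{aL},\qquad t_{**}=\frac{1+\sqrt{1-2\ell}}{aL},$$

*and assume $B(p_0,t_*)\subseteq\Omega$. Then the following hold.*

(i) *The sequence (1.1) is well defined. It lies in $B(p_0,t_*)$ if $b>0$ and is constant if $b=0$. It converges to a singularity $p_*\in B[p_0,t_*]$, and*

$$d(p_k,p_*)\le\frac{(2\ell)^{2^k}}{aL},\qquad k=0,1,\dots$$

(ii) *$X$ has no other singularity in $B[p_0,t_*]$.*

(iii) *If $\ell<1/2$, $t_*<r\le t_{**}$ and $B(p_0,r)\subseteq\Omega$, then $X$ has no other singularity in $B(p_0,r)$.*

For $b>0$ we have $1/(aL)=b/\ell$, so the error bound is that of [5]. Our wording also makes sense for $b=0$, where $b/\ell$ is undefined and $B(p_0,t_*)$ is empty. In that case $X(p_0)=0$ and $t_*=0$, so (i) and (ii) are trivial. We therefore assume the hypotheses of the theorem, with $b>0$ until we come to (iii).

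The iteration will be compared with Heron's method for the square root of $\Delta^2$, where $\Delta=\sqrt{1-2\ell}/(aL)$. Up to an affine change of variable, this is Kantorovich's majorizing sequence. Define

$$s_0=\frac1{aL},\qquad b_k=\frac{s_k^2-\Delta^2}{2s_k},\qquad s_{k+1}=s_k-b_k,\qquad e_k=s_k-\Delta .$$

Thus $b_0=b$ and $e_0=t_*$.

**Proposition 3.2.** *The numbers $s_k,b_k,e_k$ are well defined and positive, and*

$$e_{k+1}=e_k-b_k=\frac{e_k^2}{2s_k},\qquad b_{k+1}=\frac{b_k^2}{2s_{k+1}}. \tag{3.1}$$

*Moreover, $e_k\to0$ and $e_k\le(2\ell)^{2^k}/(aL)$.*

*Proof.* We have $s_0>\Delta\ge0$. If $s_k>\Delta$, then $b_k>0$, and the definitions give

$$2s_ks_{k+1}=s_k^2+\Delta^2,\qquad 2s_ke_{k+1}=e_k^2,\qquad s_{k+1}^2-\Delta^2=b_k^2 .$$

Hence $s_{k+1}>\Delta$ and (3.1) holds. Since $e_k\le s_k$, we get $e_{k+1}\le e_k/2$, so $e_k\to0$. Finally,

$$\frac{e_{k+1}}{s_{k+1}}=\frac{e_k^2}{s_k^2+\Delta^2}\le\Big(\frac{e_k}{s_k}\Big)^2,\qquad\frac{e_0}{s_0}=1-\sqrt{1-2\ell}\le2\ell .$$

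Therefore $e_k\le(2\ell)^{2^k}s_k\le(2\ell)^{2^k}s_0$. ∎

### 3.1. Convergence

**Lemma 3.3.** *For every $k$, the point $p_k$ is defined, $\mathscr{D}X(p_k)$ is invertible, and*

$$B(p_k,e_k)\subseteq B(p_0,t_*),\qquad\|\mathscr{D}X(p_k)^{-1}\|\le\frac1{Ls_k},\qquad\|v_k\|\le b_k. \tag{3.2}$$

*Proof.* For $k=0$ this follows from the hypotheses. Assume it for $k$. The geodesic $\exp_{p_k}(\theta v_k)$, $0\le\theta\le1$, has length at most $b_k=e_k-e_{k+1}$. So it lies in $B(p_k,e_k)\subseteq\Omega$, and $B(p_{k+1},e_{k+1})\subseteq B(p_k,e_k)$.

Definition 2.1, applied to this geodesic, gives

$$\|\mathscr{D}X(p_{k+1})u\|\ge(Ls_k-Lb_k)\|u\|=Ls_{k+1}\|u\|\qquad\text{for all }u\in T_{p_{k+1}}M.$$

Thus $\mathscr{D}X(p_{k+1})$ is invertible, and its inverse has norm at most $1/(Ls_{k+1})$. The same geodesic has displacement $v_k$, and $X(p_k)+\mathscr{D}X(p_k)v_k=0$. So (2.1) gives

$$\|X(p_{k+1})\|\le\frac L2b_k^2. \tag{3.3}$$

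Hence $\|v_{k+1}\|\le b_k^2/(2s_{k+1})=b_{k+1}$. ∎

*Proof of Theorem 3.1(i).* By Lemma 3.3, the iterates lie in $B(p_0,t_*)$ and $d(p_k,p_{k+1})\le e_k-e_{k+1}$. They therefore converge to a point $p_*\in\bar\Omega$ with $d(p_k,p_*)\le e_k$ for all $k$. In particular, $p_*\in B[p_0,t_*]$. Since $b_k\le e_k\to0$, (3.3) and continuity give $X(p_*)=0$. The error bound follows from Proposition 3.2. ∎

### 3.2. Uniqueness

**Lemma 3.4.** *If $z$ is a singularity of $X$ and $d(p_k,z)\le e_k$, then $d(p_{k+1},z)\le e_{k+1}$.*

*Proof.* For $0\le\theta\le1$ put

$$\gamma(\theta)=\exp_{p_k}(\theta v_k),\qquad\varphi(\theta)=\theta\|v_k\|+d(\gamma(\theta),z).$$

The function $\varphi$ is continuous and $\varphi(0)\le e_k$. Fix the largest $\theta\in[0,1]$ with $\varphi(\theta)\le e_k$. Then $\theta=1$ or $\varphi(\theta)=e_k$.

Let $q=\gamma(\theta)$ and $u=(1-\theta)\gamma'(\theta)$, so that $\exp_q(u)=p_{k+1}$. Choose $w\in T_qM$ with $\exp_q(w)=z$ and $\|w\|=d(q,z)$. Let $c$ be the broken geodesic that follows $\gamma$ from $p_k$ to $q$ and then $\exp_q(\lambda w)$, $0\le\lambda\le1$, from $q$ to $z$. Either piece may be a single point. The length of $c$ is $\varphi(\theta)\le e_k$, so $c$ lies in $B(p_k,e_k)\subseteq\Omega$, except possibly for its endpoint.

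Let $P:T_qM\to T_{p_k}M$ be parallel transport back along the first piece. Then $h(c)=\theta v_k+Pw$ and $Pu=(1-\theta)v_k$, so $h(c)-v_k=P(w-u)$. By (2.2), (3.2) and (3.1),

$$\|w-u\|\le\frac{e_k^2}{2s_k}=e_{k+1}. \tag{3.4}$$

We claim that $u=\lambda w$ for some $\lambda\in[0,1]$. If $\theta=1$, then $u=0$ and the claim holds. Otherwise,

$$e_k=\theta\|v_k\|+\|w\|\le\theta\|v_k\|+\|u\|+\|w-u\|=\|v_k\|+\|w-u\|\le b_k+e_{k+1}=e_k .$$

Hence $\|w\|=\|u\|+\|w-u\|$. In an inner product space this forces $u$ to lie on the segment from $0$ to $w$, which proves the claim.

Thus $p_{k+1}=\exp_q(\lambda w)$ and $z=\exp_q(w)$ lie on the same geodesic, and (3.4) gives

$$d(p_{k+1},z)\le(1-\lambda)\|w\|=\|w-u\|\le e_{k+1}.\qquad ∎$$

*Proof of Theorem 3.1(ii).* A singularity $z\in B[p_0,t_*]$ satisfies $d(p_0,z)\le e_0$. By Lemma 3.4, $d(p_k,z)\le e_k$ for all $k$. Since $e_k\to0$, we get $z=p_*$. ∎

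*Proof of Theorem 3.1(iii).* Here $b=0$ is allowed. Let $z$ be a singularity with $\rho=d(p_0,z)<r$. A minimizing geodesic $c$ from $p_0$ to $z$ lies in $\Omega$ and has $\|h(c)\|=\rho$. By (2.2),

$$\rho-b\le\|h(c)-v_0\|\le\frac{aL}2\rho^2 .$$

Consequently,

$$0\le\frac{aL}2\rho^2-\rho+b=\frac{aL}2(\rho-t_*)(\rho-t_{**}).$$

Since $\rho<t_{**}$, it follows that $\rho\le t_*$, and (ii) gives $z=p_*$. ∎

## 4. FINAL REMARKS

The main saving over [5] comes from the choice of the center of the Taylor expansion. In [5], $X$ is expanded about the intermediate point $q$. This requires a sharp bound on the Newton step at $q$ (Lemma 3.7 there). The equality case is then propagated along a second Newton sequence started at $q$ (Lemma 3.8 and Corollary 3.9), and two separate inductions handle $d(p_0,z)<t_*$ and $d(p_0,z)=t_*$ (Lemma 3.10).

Expanding about $p_k$ uses only the bounds (3.2), which the convergence proof has already supplied, and the equality case settles the induction step at once. Since no second sequence occurs, the invariant regions are not needed in the convergence proof either.

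This step-by-step comparison is with [5]. The later papers [1, 3, 8] build on its invariant regions, and we know of no shorter treatment of uniqueness in them or elsewhere, but we have not compared their uniqueness arguments with ours line by line. Their majorant conditions are more general than the Lipschitz condition, and we make no claim about those extensions.

Finite dimensionality was used to obtain minimizing geodesics and the other conclusions of the Hopf–Rinow theorem, and to pass from injectivity to invertibility in Lemma 3.3.
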